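\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\T}{\mathcal T}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\title{Exact synchronization of semilinear parabolic networks: equitable partitions and the minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ copies of a scalar semilinear heat equation, coupled by a constant matrix with equal row sums and controlled from an open subset of the domain. For linear nodes, exact synchronization is decided by a Kalman rank condition. We show that for nonlinear nodes it is decided by a weaker, combinatorial condition: the controlled network has no nontrivial equitable partition. For every smooth non-affine nonlinearity, this condition holds if and only if the exactly synchronizable states have nonempty interior. Suppose moreover that the nonlinearity and its derivative are bounded, and that the linear part satisfies a reachability and a stability hypothesis, both valid for the Laplacian of a connected undirected graph controlled at a node. Then the condition holds if and only if every initial state can be exactly synchronized in finite time. In that case we determine when the minimal time vanishes and, if the Kalman condition fails, its sharp logarithmic growth. The nonlinearity need not be odd. The construction also characterizes the analytic reaction--diffusion systems with equal diffusion coefficients whose null controllable states have nonempty interior.
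\end{abstract}

\section{Introduction}

\subsection{Synchronization and control}

The standard model of synchronization is a family of identical nonlinear units that interact linearly through a network. In exact synchronization, a control must make the units coincide at a finite time, and they must keep coinciding after the control is removed. Li and Rao developed this notion for coupled wave equations \cite{LR}. Wang and Yan \cite{WY} studied it for linear parabolic systems. They proved that exact synchronization is equivalent to a Kalman rank condition, whose form depends on the row sums of the coupling matrix, and they solved the associated minimal time problem.

Network theory supplies an obstruction of another kind. If the nodes can be grouped into cells whose members receive the same inputs, then the states that are constant on the cells form an invariant subspace, whatever the dynamics of a node \cite{SGP}. Such equitable partitions, of which graph symmetries are the simplest source, prevent controllability \cite{RJME,ZCC}. Symmetries do so for nonlinear finite-dimensional networks as well \cite{AG14}. For linear networks, the absence of equitable partitions is known not to be sufficient (see \cite{AG17,PN}). We prove that it becomes sufficient for exact synchronization, in the senses made precise in Section 2, once the nodes are nonlinear.

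\subsection{Formulation of the problem}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain of class $C^2$, and let $\omega\subset\Omega$ be open and nonempty. Let $A=(a_{ij})\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $f\in C^\infty(\R)$, where $n\geq2$. We write $P=\partial_t-\Delta$, $\e=(1,\dots,1)^\top$ and $f(y)=(f(y_1),\dots,f(y_n))^\top$. The controlled network is
\begin{equation}\label{sys}
Py+Ay+f(y)=\chi_\omega Bu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0 .
\end{equation}
All parabolic equations on $\Omega$ below carry this boundary condition. The target $S$ is the set of states with values in $\R\e$. Unless otherwise stated, we assume the row condition
\begin{equation}\label{row}
A\e=a_0\e\quad\text{for some }a_0\in\R .
\end{equation}
An uncontrolled solution that starts in $S$ then stays in $S$ as long as it exists. We say that $y_0$ is \emph{synchronizable at time $T$} if some control gives $y(T)\in S$. Two functional settings are used.

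\begin{description}
\item[$(a_1)$] If $f$ is globally Lipschitz, we take $y_0\in L^2(\Omega)^n$ and $u\in L^2(0,+\infty;L^2(\Omega)^m)$. As in \cite{WY}, the minimal time problem with energy bound $M>0$ is
\[
(TP)_M^{y_0}\qquad T(M,y_0)=\inf\{T\ge0:\ \exists u,\ \|u\|_{L^2}\le M,\ u=0\text{ for }t>T,\ y(T)\in S\},
\]
with $\inf\emptyset=+\infty$. We put $T_\infty(y_0)=\lim_{M\to+\infty}T(M,y_0)$. This is the infimum of the times at which $y_0$ is synchronizable.
\item[$(a_2)$] For general $f$ we work in $C_0(\Omega)^n$, the continuous functions vanishing on $\partial\Omega$. We denote by $\mathcal S_T$ the set of $y_0\in C_0(\Omega)^n$ for which some bounded control gives a bounded solution on $[0,T]$ with $y(T)\in S$.
\end{description}

\subsection{Aim, motivation and hypotheses}

\noindent\textbf{Aim.} We want to know which nonlinear networks can be exactly synchronized, and how long this takes.

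\medskip
\noindent\textbf{Motivation.} Along a synchronized trajectory, the linearization of \eqref{sys} differs from the linear system only by a scalar potential. So it is of no help when the rank condition of \cite{WY} fails, and the nonlinearity itself must transmit the control. The closest results of this kind concern null controllability of cascades. Coron, Guerrero and Rosier \cite{CGR} treated two equations with a cubic coupling. Le Balc'h \cite{LB} and Le Balc'h and Takahashi \cite{LT} treated two equations with odd power couplings. Coron and Guilleron \cite{CG} treated three equations with two cubic couplings. These proofs extract an odd root of a source term. A general network has no cascade structure, its nonlinearity has no parity, and its target is not an equilibrium.

\medskip
\noindent\textbf{Hypotheses.} A partition of $\{1,\dots,n\}$ is \emph{equitable} for $(A,B)$ if, whenever $i$ and $j$ lie in the same cell, the rows $i$ and $j$ of $B$ are equal and
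\[
\sum_{\ell\in C}a_{i\ell}=\sum_{\ell\in C}a_{j\ell}\quad\text{for every cell }C.
\]
Let $K=\Ran(B,AB,\dots,A^{n-1}B)$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto $K^\perp$, and put $\bar A=\Pi A|_{K^\perp}$. Let $a_*$ be the least real part of an eigenvalue of $\bar A$, with $a_*=+\infty$ if $K=\R^n$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$. We use two hypotheses.
\begin{itemize}
\item[$(E)$] The only equitable partition is the partition into singletons.
\item[$(H)$] $\e\in K$ and $\lambda_1+a_*>0$.
\end{itemize}
We add three comments.
\begin{description}
\item[$(b_1)$] A partition is equitable if and only if the space $V$ of vectors that are constant on its cells satisfies $AV\subset V$ and $\Ran B\subset V$. Such a space contains $K+\R\e$.
\item[$(b_2)$] Under \eqref{row}, the criterion of \cite{WY} for $f=0$ reads $K+\R\e=\R^n$. By $(b_1)$, it implies $(E)$. The converse fails; see Remark~\ref{rem}$(a)$.
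\item[$(b_3)$] Let $A$ be the Laplacian of a connected undirected graph with positive weights, and let some column of $B$ have nonzero sum. Then \eqref{row} and $(H)$ hold. Indeed, $A\geq0$, and the orthogonal projection onto $\ker A=\R\e$ is a polynomial in $A$.
\end{description}

\subsection{Plan of the paper}

Section 2 states the results, and Section 3 contains preliminaries. In Section 4 we construct trajectories that are supported in the control region, vanish at the final time, and can absorb any small source in a fixed subregion. Section 5 contains the proofs of the theorems.

The general scheme is Coron's return method \cite{Cor}, combined with fictitious controls and local solvability of the linearized system as in \cite{CL,CG}. We lift the problem to a system indexed by rooted trees, in the spirit of Butcher's series \cite{But} and of Rothschild and Stein \cite{RS}. Oscillations with independent frequencies are a classical tool in finite-dimensional control \cite{Liu}, and so is the averaging of a nonlinearity by a dither signal \cite{ZS}. The two points specific to our proof are a linear independence property of the trees under the heat operator (Lemma~\ref{trees}), and a weight for which the non-oscillating part of a source of either sign can be absorbed near the final time (Lemma~\ref{approx}).

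\section{Main results}

\begin{Theorem}\label{T1}
Suppose that \eqref{row} and $(H)$ hold, that $f\in C^\infty(\R)$ is not constant, and that $f$ and $f'$ are bounded.
\begin{itemize}
\item[$(i)$] Every $y_0\in L^2(\Omega)^n$ is synchronizable in finite time if and only if $(E)$ holds. If $(E)$ fails, all synchronizable states lie in a proper closed subspace.
\item[$(ii)$] Assume $(E)$. For each $T>0$ there is $\delta_T>0$ such that every $y_0$ with $\|\Pi y_0\|_{L^2}\le\delta_T$ is synchronizable at time $T$. Moreover, $T_\infty(y_0)=0$ if and only if $\Pi y_0=0$. If $K\ne\R^n$, then
\begin{equation}\label{log}
\lim_{R\to+\infty}\ \frac1{\log R}\ \sup_{\|y_0\|_{L^2}\le R}T_\infty(y_0)=\frac1{\lambda_1+a_*}.
\end{equation}
\item[$(iii)$] Assume $(E)$, and let $M(y_0)<+\infty$ be the infimum of the norms of the controls that synchronize $y_0$. Then $(TP)_M^{y_0}$ has an optimal control for every $M>M(y_0)$.
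\end{itemize}
\end{Theorem}

The next theorem needs neither $(H)$ nor a growth condition.

\begin{Theorem}\label{T2}
Suppose that \eqref{row} holds and that $f\in C^\infty(\R)$ is not affine. The following statements are equivalent:
\begin{itemize}
\item[$(i)$] $(E)$ holds;
\item[$(ii)$] $\mathcal S_T$ has nonempty interior in $C_0(\Omega)^n$ for all sufficiently small $T>0$;
\item[$(iii)$] $\mathcal S_T$ has nonempty interior in $C_0(\Omega)^n$ for some $T>0$.
\end{itemize}
\end{Theorem}

The last theorem is a parabolic counterpart of the accessibility theorem of Sussmann and Jurdjevic \cite{SJ}.

\begin{Theorem}\label{T3}
Let $F:\R^n\to\R^n$ be real analytic with $F(0)=0$, and let $T>0$. Consider the states $y_0\in C_0(\Omega)^n$ for which some bounded control gives a bounded solution of
\begin{equation}\label{gen}
Py+F(y)=\chi_\omega Bu,\qquad y(0)=y_0,
\end{equation}
with $y(T)=0$. These states have nonempty interior if and only if no proper subspace $V\subset\R^n$ satisfies $\Ran B\subset V$ and $F(V)\subset V$.
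\end{Theorem}

\begin{Remark}\label{rem}
$(a)$ Let $A$ be the Laplacian of the path with six nodes, controlled at node $2$. In an equitable partition, $\{2\}$ is a cell and $\{1,3\}$ is a union of cells. The row sums over $\{1,3\}$ separate $1$ from $3$, and then $4,5,6$ are separated in turn. So $(E)$ holds. If $f=0$, the function $v=y_1-y_3-y_4+y_6$ solves $Pv+v=0$, and no state with $v(0)\neq0$ is ever synchronizable. If $f(s)=\varepsilon\sin s$ or $f(s)=\varepsilon/(1+s^2)$, with any $\varepsilon\ne0$, every state is synchronizable.

$(b)$ In Theorem~\ref{T2}, the set $\mathcal S_T$ need not be a neighbourhood of $S$. Take $n=3$, $A=0$, $B=(1,-1,0)^\top$ and $f$ convex, so that $(E)$ holds. Then $v=y_1+y_2-2y_3$ satisfies $Pv\le cv$ with $c$ bounded. By the strong maximum principle, no state with $v(0)\le0$ and $v(0)\not\equiv0$ is synchronizable.

$(c)$ Suppose that \eqref{row} fails. Subtracting two equations with different row sums shows that an uncontrolled solution can remain in $S$ only by being zero. Exact synchronization is then null controllability, as in \cite{WY}. Theorem~\ref{T3} covers this case when $f$ is analytic and $f(0)=0$.
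\end{Remark}

\section{Preliminaries}

We use standard parabolic regularity \cite{LSU} and three known results.
\begin{description}
\item[$(Q_1)$] If $(O,\mathsf B)$ is a pair of constant matrices that satisfies Kalman's rank condition, then $Pv+Ov=\chi_\omega\mathsf Bu$ is null controllable in $L^2$ in every time \cite{ABDG}.
\item[$(Q_2)$] If $Q(x,t)$ is a bounded matrix and the control acts on all components in a nonempty open set, then $Pw+Qw=h$ is null controllable in $L^2$ in every time. The cost is bounded when $\|Q\|_\infty$ is bounded. This is the Carleman estimate of \cite{FI}, applied to each component.
\item[$(Q_3)$] A vector-valued solution of $|Pv|\le C|v|$ with Dirichlet conditions and $v(T)=0$ vanishes on $[0,T]$ \cite{BT}.
\end{description}
After a translation, we fix $r>0$ such that the closure of $\mathbb B_r=\{|x|<r\}$ lies in $\omega$.

\subsection{Invariant subspaces and transformation of the problem}

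\begin{Lemma}\label{nec}
Let $F$ be locally Lipschitz, and let $V$ be a subspace with $\Ran B\subset V$ and $F(V)\subset V$. Let $y$ solve \eqref{gen}, where $y$ is bounded or $F$ is globally Lipschitz. If $y(T)$ has values in $V$, then so has $y_0$.
\end{Lemma}
\begin{proof}
Let $v$ be the orthogonal projection of $y$ onto $V^\perp$. Since $F(y-v)\in V$, we have $|Pv|\le|F(y)-F(y-v)|\le C|v|$. Apply $(Q_3)$.
\end{proof}

Put $s=y_n$, $z=Dy=(y_i-y_n)_{i<n}$ and $z^\sharp=(z,0)\in\R^n$, so that $y=s\e+z^\sharp$. By \eqref{row}, there is a matrix $\widetilde A$ with $DA=\widetilde AD$. System \eqref{sys} becomes
\begin{align}
Ps&=-a_0s-f(s)-(Az^\sharp)_n+\chi_\omega(Bu)_n,\label{eqs}\\
Pz+\widetilde Az+\mathsf g(s,z)&=\chi_\omega DBu,\qquad \mathsf g(s,z)_i=f(s+z_i)-f(s),\label{eqz}
\end{align}
and $S=\{z=0\}$. We denote the componentwise product of vectors by $\circ$.

\begin{Lemma}\label{span}
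If $(E)$ holds, the vectors obtained from the columns of $DB$ by repeated use of $\widetilde A$ and $\circ$ span $\R^{n-1}$.
\end{Lemma}
\begin{proof}
Let $\widetilde V$ be their span, and let $V=D^{-1}\widetilde V=\R\e+\widetilde V^\sharp$. Then $V$ contains $\Ran B$, is invariant under $A$, and is a unital subalgebra of $(\R^n,\circ)$. A unital subalgebra is the space of vectors that are constant on the cells of some partition. By $(b_1)$ and $(E)$, $V=\R^n$.
\end{proof}

\subsection{H\"older continuous controls}

The next lemma uses the cut-off argument of \cite{BGP}.

\begin{Lemma}\label{holder}
Let $t_1<t_2$, $\mathcal H=\overline{\mathbb B}_{r/2}\times[t_1,t_2]$ and $\|Q\|_\infty\le R$. For each $w_1\in C_0(\Omega)^q$ there is $h$, vanishing outside $\mathcal H$, such that the solution of $Pw+Qw=h$, $w(t_1)=w_1$, vanishes at $t_2$, and
\[
\|h\|_{C^{1/4}(\mathcal H)}+\|w\|_\infty\le C(R,t_2-t_1)\|w_1\|_\infty.
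\]
\end{Lemma}
\begin{proof}
Let $\hat w$ be a solution steered to zero at $t_2$ by $(Q_2)$, with control in $\mathbb B_{r/8}$. Let $W$ be the uncontrolled solution. Take $\vartheta\in C_c^\infty(\mathbb B_{r/2})$ equal to $1$ on $\mathbb B_{r/4}$, and a smooth function $\varsigma(t)$ equal to $1$ near $t_1$ and to $0$ near $t_2$. Put $V=\hat w-\varsigma W$ and $w=\hat w-\vartheta V$. Then $w(t_1)=w_1$, $w(t_2)=0$, and
\[
h=Pw+Qw=\vartheta\varsigma'W+2\nabla\vartheta\cdot\nabla V+V\Delta\vartheta .
\]
We have $V(t_1)=0$, and $PV+QV=-\varsigma'W$ outside $\mathbb B_{r/8}$. Interior $L^p$ estimates bound $V$ and $\nabla V$ in $C^{1/4}$ on $\operatorname{supp}\nabla\vartheta\times[t_1,t_2]$. They also bound $\vartheta\varsigma'W$ in $C^{1/4}$. The bound on $w$ follows from its equation.
\end{proof}

\subsection{An independence lemma}

Let $J$ be a finite set with $|J|\ge2$, and let $(\xi_i,\theta_i)_{i\in J}$ be complex variables. For $H\subset J$ put
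\[
\xi_H=\sum_{i\in H}\xi_i,\qquad\theta_H=\sum_{i\in H}\theta_i,\qquad\pi_H=\theta_H+\xi_H^2 .
\]
A \emph{nest} on $J$ is a function $\mathsf m$ from the nonempty proper subsets of $J$ to $\{0,1,2,\dots\}$ such that any two sets in its support are nested or disjoint. Put $R_{\mathsf m}=\prod_H\pi_H^{-\mathsf m(H)}$.

\begin{Lemma}\label{trees}
For every $(\xi,\theta)\in\mathbb C^2$, the rational functions $R_{\mathsf m}$ are linearly independent on $\Gamma=\{\xi_J=\xi,\ \theta_J=\theta\}$.
\end{Lemma}
\begin{proof}
Fix $o\in J$, and put $J'=J\setminus\{o\}$, $\Gamma_o=\Gamma\cap\{\pi_{\{o\}}=0\}$ and $a=\xi_o$. On $\Gamma_o$,
\begin{equation}\label{piJ}
\pi_{J'}=\theta+a^2+(\xi-a)^2
\end{equation}
is not constant. Any other nonempty proper subset $H\neq\{o\}$ splits $J'$, so $\pi_H$ depends on a free variable $\theta_i$. Hence none of these $\pi_H$ vanishes identically on $\Gamma_o$. We prove the following statement by induction on $|J|$:
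\begin{itemize}
\item[$(*)$] for every $o$ and $(\xi,\theta)$, the $R_{\mathsf m}$ with $\mathsf m(\{o\})=0$ are linearly independent on $\Gamma_o$.
\end{itemize}
It implies the lemma for the same $J$. Indeed, $\pi_{\{o\}}$ can be taken as a coordinate on $\Gamma$, and the coefficient of its highest pole in a nontrivial relation is a nontrivial relation on $\Gamma_o$.

Consider a relation on $\Gamma_o$ in which all coefficients are nonzero.

\emph{Case 1: no set that occurs contains $o$.} Then $R_{\mathsf m}=\pi_{J'}^{-\mathsf m(J')}R_{\mathsf m'}$, where $\mathsf m'$ is a nest on $J'$ (and $R_{\mathsf m'}=1$ if $|J'|=1$). Fix a generic value of $a$ and apply the lemma to $J'$. The coefficient of each $R_{\mathsf m'}$ vanishes. It is a polynomial in $\pi_{J'}^{-1}$, so by \eqref{piJ} all coefficients of the relation vanish. This is a contradiction.

\emph{Case 2: some set $H$ containing $o$ occurs.} The sets $H\setminus\{o\}$ and $J\setminus H$ are nonempty, so $\pi_H$ can be taken as a coordinate on $\Gamma_o$. We claim that no $\pi_{H'}$ with $H'\neq H,\{o\}$ vanishes identically on $\Gamma_o\cap\{\pi_H=0\}$. If $H'$ splits $H\setminus\{o\}$ or $J\setminus H$, then $\pi_{H'}$ depends on a free $\theta_i$. The remaining sets are
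\[
H\setminus\{o\},\qquad J\setminus H,\qquad J',\qquad\{o\}\cup(J\setminus H).
\]
For them, $\pi_{H'}$ is a polynomial in the free variables $a$ and $a'=\xi_H$. The quadratic parts are $2a(a-a')$, $2a'^2$, $2a^2$ and $2a'(a'-a)$, respectively. This proves the claim.

The coefficient of the highest pole in $\pi_H$ is therefore a nontrivial relation among nests with the same value $\mathsf m(H)>0$. Such a nest is determined by an inner nest on $H$, which vanishes on $\{o\}$, and an outer nest on the set $J/H$ obtained by collapsing $H$ to a point, which vanishes on that point. Apart from the power of $\pi_H$, the function $R_{\mathsf m}$ is the product of the two corresponding functions. Fix generic outer variables and apply $(*)$ to $(H,o)$ with totals $(\xi_H,\theta_H)$. Then apply $(*)$ to $J/H$ and its collapsed point. Both sets have at least two and fewer than $|J|$ elements. All coefficients vanish, again a contradiction.
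\end{proof}

\section{Trajectories supported in the control region}

\subsection{Statement}

Let $q\ge1$, $N\ge2$ and $\mathsf B\in\R^{q\times m}$. For $1\le j\le N$, let $\mathsf G_j:(\R^q)^j\to\R^q$ be symmetric and $j$-linear, and write $\mathsf G_j(z)=\mathsf G_j(z,\dots,z)$.

A \emph{tree} is either a leaf $\bullet_c$ of colour $c\in\{1,\dots,m\}$, or an unordered list $\tau=[\tau_1,\dots,\tau_j]$ of trees with $1\le j\le N$. Let $k(\tau)$ be the number of leaves of $\tau$ and $l(\tau)$ the number of its internal vertices. An internal vertex is \emph{unary} if it has one child, and \emph{even} if it has an even number of children. Let $v_{\bullet_c}$ be the $c$-th column of $\mathsf B$, and put
\[
v_\tau=-n_\tau\,\mathsf G_j(v_{\tau_1},\dots,v_{\tau_j}),
\]
where $n_\tau$ is the number of distinct orderings of the list. In this section we assume that
\begin{equation}\label{rank}
\operatorname{span}\{v_\tau:\ k(\tau)\le N\}=\R^q .
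\end{equation}

For $0<T\le1$, put $U=\mathbb B_r\times(0,T)$, $t_1=0.9T$, $t_2=0.95T$ and $\mathcal H=\overline{\mathbb B}_{r/2}\times[t_1,t_2]$. Given real functions $\kappa$ and $\rho$ on $U$, put
\[
\gamma_1=1,\qquad\gamma_j=\kappa\ \text{ for odd }j\ge3,\qquad\gamma_j=\kappa\rho\ \text{ for even }j.
\]
We call $g$ \emph{$(\delta,C_*)$-admissible} if, for $(x,t)\in U$ and $|z|\le1$,
\begin{equation}\label{adm}
g(x,t,z)=\mathsf G_1(z)+g_1z+\sum_{j=2}^N(\gamma_j+g_j)\mathsf G_j(z)+g_*(x,t,z).
\end{equation}
Here the $g_j(x,t)$ are measurable scalars with $|g_1|\le C_*$ and $|g_j|\le\delta$ for $j\geq2$. The remainder $g_*$ is measurable in $(x,t)$ and $C^1$ in $z$, with $g_*(x,t,0)=0$ and $|\partial_zg_*|\le C_*|z|^N$. We set $g=0$ outside $U$.

\begin{Proposition}\label{main}
There is $\rho_*>0$ with the following property. For all $\kappa_0\in(0,1]$ and $C_*>0$ there are $\delta,T_0>0$ such that, for each $T\le T_0$, there are $\varepsilon>0$ and continuous functions $\kappa,\rho$ on $U$ that satisfy $(i)$--$(iii)$.
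\begin{itemize}
\item[$(i)$] We have $|\rho|\le\rho_*$ and $\kappa_0\le\kappa\le1$. At each point, $\kappa=\kappa_0$ or $\rho=1$. For $t\ge t_1$, $\kappa=\rho=1$.
\item[$(ii)$] To each $(\delta,C_*)$-admissible $g$ and each measurable $h$ with $|h|\le\varepsilon\chi_{\mathcal H}$ one can assign a continuous function $Z$ and a measurable function $u$ on $\R^{d+1}$. They vanish outside $U$ and satisfy $|Z|\le1$, $|u|\le1$ and
\[
PZ+g(x,t,Z)=\mathsf Bu-h .
\]
\item[$(iii)$] The restriction of $Z$ to $t\le t_1$ depends only on the restriction of the data in \eqref{adm} to $t<t_1$. The pair $(Z,u)$ depends continuously on $h$, $g_1,\dots,g_N$ and $|z|^{-N-1}g_*$, all in supremum norms.
\end{itemize}
\end{Proposition}

The factor $\rho$ will oscillate during a first phase, so that the trajectory can leave zero. This is a form of the symmetry behind Brunovsk\'y's theorem on odd systems \cite{Bru}. After time $t_1$, the nonlinearity is not modified.

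Choose $L\ge1$ such that, for each $k\le N$, every $v_\tau$ with $k(\tau)=k$ is a combination of vectors $v_{\tau'}$ with $k(\tau')=k$ and $l(\tau')\le L$. Let $\T$ be the finite set of trees with $k\le N$ and $l\le L$, and let $\T^\circ$ be the set of its elements that are not leaves. For $\tau=[\tau_1,\dots,\tau_j]$, write $\gamma_\tau=\gamma_j$ and $M_\tau(Y)=Y_{\tau_1}\cdots Y_{\tau_j}$. We shall solve a perturbation of the \emph{tree system}
\begin{equation}\label{tree}
PY_\tau=\gamma_\tau M_\tau(Y),\qquad\tau\in\T^\circ,
\end{equation}
in which the leaf components are free. We then put $Z=\sum_{\tau\in\T}Y_\tau v_\tau$.

\subsection{An approximate solution}

On $U$, define
\[
\psi=\frac1t+\frac1{T-t},\qquad\varphi=\frac1{r^2-|x|^2},\qquad\Phi=\psi+\varphi,\qquad\mu=\psi+\varphi^2,\qquad w_\tau=e^{-k(\tau)\Phi}\mu^{-2l(\tau)} .
\]
Below, constants are independent of $T$. We have $\mu\ge4/T$, and $\mu\to+\infty$ at $\partial U$. For each $R$, the function $\mu^Re^{-\Phi}$ tends to zero at $\partial U$, and it tends to zero uniformly as $T\to0$. Treating $|x|\le r/2$ and $|x|\ge r/2$ separately gives
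\begin{equation}\label{ell}
c\mu^2\le\psi^2+|\nabla\varphi|^2\le C\mu^2 .
\end{equation}
Moreover, $|\psi'|\le\psi^2$ everywhere, and $\psi'\ge c\psi^2$ for $t\ge0.6T$.

Call a smooth function $a$ \emph{slow} if $|\partial_t^i\nabla^ja|\le C_{ij}\mu^{i+j/2}$ for all $i,j\ge0$. We have $|\psi^{(i)}|\le C_i\psi^{1+i}$ and $|\nabla^j\varphi|\le C_j\varphi^{1+j}$. Hence $\psi'/\mu^2$ and $\nabla\varphi/\mu$ are slow, and so is every fixed smooth function of $t/T\in[0,1]$. The derivatives of $\log\mu$ obey the same bounds.

Choose smooth functions $\alpha,\beta,\kappa$ of $t/T$, with $0\le\alpha,\beta\le1$ and $\kappa_0\le\kappa\le1$, such that
\[
\begin{array}{ll}
\alpha=0\ \text{ for }t\le0.6T,\qquad&\alpha=1\ \text{ for }t\ge0.7T,\\
\beta=1\ \text{ for }t\le0.7T,&\beta=0\ \text{ for }t\ge0.8T,\\
\kappa=\kappa_0\ \text{ for }t\le0.8T,&\kappa=1\ \text{ for }t\ge0.9T .
\end{array}
\]
Let $I_0,\dots,I_m$ be disjoint sets with $N|\T|$ elements each, and let $I$ be their union. Choose real numbers $b\in(2,3)$ and $\xi_\iota,\theta_\iota$ $(\iota\in I)$ that are algebraically independent over $\mathbb Q$. The \emph{basic frequencies} are
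\[
\nu_{\iota j}=(b^j\xi_\iota,\ b^{2j}\theta_\iota),\qquad\iota\in I,\ j\in\mathbb Z .
\]
Their first components are linearly independent over $\mathbb Q$. For a large parameter $\Lambda$ and $\nu=(\xi,\theta)$, put
\[
e_\nu=\exp(\mathrm i\Lambda\xi x_1+\mathrm i\Lambda^2\theta t),\qquad\pi(\nu)=\xi^2+\mathrm i\theta .
\]
Take $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Define
\[
W_c=\sum_{j\in\mathbb Z}\chi(\log_b\mu-j)\sum_{\iota\in I_c}(e_{\nu_{\iota j}}+e_{-\nu_{\iota j}})\quad(0\le c\le m),\qquad\rho=\alpha+\beta W_0 .
\]
At each point, at most two consecutive values of $j$ contribute. So Proposition~\ref{main}$(i)$ holds with $\rho_*=1+4|I_0|$.

We now define $Y^0_\tau=e^{-k(\tau)\Phi}\sum_\nu Y_{\tau\nu}e_\nu$ recursively. For leaves, $Y^0_{\bullet_c}=e^{-\Phi}W_c$. For $\tau\in\T^\circ$ and $k=k(\tau)$, multiply out
\[
\gamma_\tau M_\tau(Y^0)=e^{-k\Phi}\sum_\nu S_{\tau\nu}e_\nu ,
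\]
and put $Y_{\tau\nu}=S_{\tau\nu}/p_k(\nu)$, with the value zero where $S_{\tau\nu}=0$. Here
\begin{equation}\label{symbol}
p_k(\nu)=\Lambda^2\pi(\nu)+2\mathrm ik\Lambda\xi\,\partial_1\varphi-k\psi'-k^2|\nabla\varphi|^2 .
\end{equation}

\begin{Lemma}\label{approx}
There are $\Lambda_0,c>0$ such that, for $\Lambda\ge\Lambda_0$, we have $|p_k(\nu)|\ge c\mu^2$ on the support of $S_{\tau\nu}$. The functions $Y^0_\tau$ are real, the functions $\mu^{2l(\tau)}Y_{\tau\nu}$ are slow, and
\begin{equation}\label{err}
|Y^0_\tau|+\mu^{-2}|PY^0_\tau|\le C_\Lambda w_\tau\ \ (\tau\in\T),\qquad|PY^0_\tau-\gamma_\tau M_\tau(Y^0)|\le C_\Lambda\mu^{3/2}w_\tau\ \ (\tau\in\T^\circ).
\end{equation}
\end{Lemma}
\begin{proof}
At a given point, each frequency that occurs is a signed sum of boundedly many basic frequencies from two consecutive levels $j$, and $b^j$ is comparable to $\mu$. If $\nu\ne0$, linear independence gives $|\xi|\ge c\mu$. Also $|\xi|\le C\mu$ and $|\theta|\le C\mu^2$. So $\operatorname{Re}p_k(\nu)\ge\mu^2$ when $\Lambda$ is large.

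Now let $\nu=0$. The number $k(\tau)-1$ is the sum, over the internal vertices, of the number of children minus one. So if $\tau$ has $p$ even vertices, $k(\tau)+p$ is odd. A term without a factor $\alpha$ has a frequency that is a signed sum of $k(\tau)+p$ basic frequencies, and this cannot be zero. Thus $S_{\tau0}=0$ for $t\le0.6T$. For $t\ge0.6T$, \eqref{ell} gives
\[
-p_k(0)=k\psi'+k^2|\nabla\varphi|^2\ge c\mu^2 .
\]

It follows by induction that $\mu^{2l(\tau)}Y_{\tau\nu}$ is slow. The identity $p_k(-\nu)=\overline{p_k(\nu)}$ shows that $Y^0$ is real. Finally, if $\mu^{2l}a$ is slow and $|\xi|\le C\mu$ on the support of $a$, then
\[
P(e^{-k\Phi}e_\nu a)=e^{-k\Phi}e_\nu\big(p_k(\nu)a+O_\Lambda(\mu^{3/2-2l})\big).
\]
Indeed, the omitted terms are $a\Delta\varphi$, $a_t$, $\Delta a$, $\Lambda\xi\partial_1a$ and $\nabla\varphi\cdot\nabla a$, up to constants. This proves \eqref{err}.
\end{proof}

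\subsection{The frozen linearized system}

The linearization of \eqref{tree} at $Y^0$ is
\[
(\mathcal L\zeta)_\tau=P\zeta_\tau-\gamma_\tau M_\tau'(Y^0)\zeta,\qquad\tau\in\T^\circ .
\]
Fix $X_0=(x_0,t_0)\in U$ and an integer $j_0$ with $|\log_b\mu(X_0)-j_0|\le\frac12$, and put $\mu_0=b^{j_0}$. Rescale by $x=x_0+x'/\mu_0$ and $t=t_0+t'/\mu_0^2$, and multiply the component $\tau$ by $e^{k(\tau)\Phi(X_0)}\mu_0^{2l(\tau)}$. This leaves \eqref{tree} unchanged. We drop the primes and write $Q_R=\{|x|\le R,\ |t|\le R\}$ in the new variables.

For small $T$, the box $Q_2$ corresponds to a subset of $U$. On it, $\mu/\mu(X_0)=1+O(T^{1/2})$, slow functions vary by $O(T^{1/2})$, and $\Phi-\Phi(X_0)=\phi+O(T^{1/2})$. Here $\phi$ is a linear function of $(x,t)$ with bounded coefficients.

Replace $\Phi-\Phi(X_0)$ by $\phi$ and all slow coefficients by their values at $X_0$. We obtain $\hat Y$, $\hat\gamma$ and an operator $\hat{\mathcal L}$, whose coefficients differ on $Q_2$ from those of $\mathcal L$ by $O_\Lambda(T^{1/2})$. The frozen data have the following form. The numbers $\alpha,\beta,\kappa$ are constants with $\max(\alpha,\beta)=1$, and
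\[
\hat W_c=\sum_{\iota\in I_c}\sum_{j=-1}^1\big(\hat a_{\iota j}e_{\nu_{\iota j}}+\overline{\hat a_{\iota j}}\,e_{-\nu_{\iota j}}\big),\qquad|\hat a_{\iota j}|\le1,\quad|\hat a_{\iota0}|=1 .
\]
Each $e^{k(\tau)\phi}\hat Y_\tau$ is a trigonometric polynomial, given by the same recursion as before with constant divisors. By Lemma~\ref{approx}, these divisors are bounded below, so $\hat Y$ is bounded on $Q_2$ uniformly in $\Lambda$ and $X_0$. By \eqref{symbol}, the divisor at a frequency $\nu\ne0$ equals $\Lambda^2(\pi(\nu)+O(\Lambda^{-1}))$.

Call a tree a \emph{core} if it is a leaf or its root is not unary. Every tree belongs to exactly one \emph{chain} $\tau^0,\ \tau^1=[\tau^0],\ \tau^2=[\tau^1],\dots$ over a core $\tau^0$.

Fix $2\le k\le N$. A \emph{probe} is a pair $(c,G)$, where $1\le c\le m$ and $G\subset I$ has exactly $k-1$ elements outside $I_0$. Put $\nu_G=\sum_{\iota\in G}\nu_{\iota0}$. Let $\tau\in\T$ be a core with $k$ leaves, drawn in a fixed way. A \emph{decoration} of $\tau$ consists of the following choices:
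\begin{itemize}
\item one leaf of colour $c$ is marked, and receives frequency $-\nu_G$ and amplitude $1$;
\item every other leaf receives a term of $\hat W_{c'}$, where $c'$ is its colour;
\item every internal vertex with $j$ children receives a term of $\hat\gamma_j$.
\end{itemize}
For a vertex $\mathsf v$, let $\nu(\mathsf v)$ be the sum of the frequencies in the subtree with root $\mathsf v$. The decoration is \emph{resonant} if this sum is zero at the root of $\tau$. In that case the $k-1$ unmarked leaves must carry exactly the frequencies $\nu_{\iota0}$, $\iota\in G\setminus I_0$. Every other vertex lies above a nonempty proper subset of the leaves, so $\nu(\mathsf v)\neq0$ there. Define
\[
\mathcal A_\tau(c,G)=\sum_{\text{resonant decorations}}(\text{product of the amplitudes})\prod_{\substack{\mathsf v\text{ internal}\\\mathsf v\ne\text{root}}}\frac1{\pi(\nu(\mathsf v))}.
\]

\begin{Lemma}\label{full}
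The matrix $\mathcal A$, with rows indexed by the cores in $\T$ with $k$ leaves and columns indexed by the probes, has a right inverse that is bounded independently of $X_0$, $T$ and $\Lambda$.
\end{Lemma}
\begin{proof}
The matrix depends only on $(\alpha,\beta,\kappa,\hat a)$. The dependence is continuous, and these parameters range over a compact set. So it suffices to show that the rows are independent for each value of the parameters. Suppose that $\sum_\tau d_\tau\mathcal A_\tau=0$ with $d\ne0$.

Assume first that $\beta\ne0$. Among the trees with $d_\tau\ne0$, choose $\tau_*$ with the largest number $p$ of even vertices. Consider the probes in which $G$ has $p$ elements of $I_0$, and $c$ and $G\setminus I_0$ together reproduce the colours of the leaves of $\tau_*$. Only trees with these leaf colours and exactly $p$ even vertices contribute to the relation. In a resonant decoration of such a tree, the even vertices carry exactly the frequencies $\nu_{\iota0}$, $\iota\in G\cap I_0$. Attach an extra leaf of colour $0$ to each even vertex, and move the frequency of the vertex to that leaf. Then
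\[
\mathcal A_\tau(c,G)=\kappa^{i(\tau)}\beta^p\Big(\prod_{\iota\in G}\hat a_{\iota0}\Big)R_\tau ,
\]
where $i(\tau)$ counts the internal vertices that are not unary. The function $R_\tau$ is the sum of $\prod\pi(\nu(\mathsf v))^{-1}$ over the colour-preserving labellings of the leaves of the enlarged tree by $J=G\cup\{*\}$. The label $*$ has colour $c$ and frequency $-\nu_G$.

A labelled tree whose root is not unary defines a nest on $J$: let $\mathsf m(H)$ count the internal vertices, other than the root, whose set of leaves is $H$. The nest determines the labelled tree up to isomorphism. So each $R_\tau$ is a nonempty sum of functions $R_{\mathsf m}$, in the variables $(\xi_\iota,\mathrm i\theta_\iota)$ with totals zero, and different trees $\tau$ give disjoint sets of nests. By Lemma~\ref{trees}, the $R_\tau$ are linearly independent rational functions of $(\xi_\iota,\theta_\iota)_{\iota\in G}$. Their coefficients lie in $\mathbb Q(\mathrm i)$.

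Let $n'\le|\T|$ be the number of these functions. The determinant of their values at $n'$ independent copies of the variables is a nonzero rational function over $\mathbb Q(\mathrm i)$. Since $|I_{c'}|=N|\T|$ and $p<N$, we can choose $n'$ disjoint sets $G$ of the required type. By algebraic independence, the determinant does not vanish at their frequencies. Hence $d_{\tau_*}=0$, a contradiction.

If $\beta=0$, then $\alpha=1$ and the vertices carry no frequency. The same argument applies to any $\tau_*$ with $d_{\tau_*}\neq0$, using sets $G$ disjoint from $I_0$ and no extra leaves.
\end{proof}

For a tree $\tau$ with core $\tau^0$, put
\[
\varpi_\tau=\Lambda^{2l(\tau^0)-(2L+1)k(\tau)},\qquad\text{and let}\qquad\|E\|_\varpi=\max_{\tau\in\T^\circ}\varpi_\tau\|E_\tau\|_\infty .
\]
An operator is \emph{causal} if its output up to any time depends only on its input up to that time.

\begin{Lemma}\label{local}
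There is a causal linear map that assigns to each bounded $E=(E_\tau)_{\tau\in\T^\circ}$ supported in $Q_1$ a continuous $\zeta=(\zeta_\tau)_{\tau\in\T}$ supported in $Q_2$, with
\[
\|\zeta\|_\infty+\|P\zeta\|_\infty\le C_\Lambda\|E\|_\varpi,\qquad\|\hat{\mathcal L}\zeta-E\|_\varpi\le C\Lambda^{-1}\|E\|_\varpi .
\]
The constants are independent of $X_0$ and $T$, and $C$ is independent of $\Lambda\geq\Lambda_0$.
\end{Lemma}
\begin{proof}
By linearity, we may assume that $E$ is carried by one chain $\tau^0,\tau^1,\dots$, whose trees have $k$ leaves. We allow complex values and take real parts at the end. All symbols $O(\cdot)$ in this proof are uniform in $\Lambda$.

\emph{Step 1. Reduction to a smooth source on the core.}
Let $\mathsf K$ be the heat kernel multiplied by a smooth cut-off that equals $1$ near the origin and is supported in $Q_{1/(L+2)}$. Then $\mathsf K\in L^1$ and $P\mathsf K=\delta_0-\mathsf R$, where $\mathsf R\in C_c^\infty$ vanishes for $t<0$. Put $\zeta_{\tau^0}=\mathsf K*E_{\tau^0}$, or $\zeta_{\tau^0}=0$ if $\tau^0$ is a leaf. For $i\ge1$, put
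\[
\zeta_{\tau^i}=\mathsf K*(E_{\tau^i}+\zeta_{\tau^{i-1}}).
\]
Since $(\hat{\mathcal L}\zeta)_{\tau^i}=P\zeta_{\tau^i}-\zeta_{\tau^{i-1}}$, the residual $E-\hat{\mathcal L}\zeta$ on the chain is smooth, and each of its derivatives is $O(\|E\|_\infty)$.

Now go down the chain. For $i\geq1$, remove the residual at $\tau^i$ by subtracting it from $\zeta_{\tau^{i-1}}$. Among the trees with at most $k$ leaves, only a smooth residual $v$ at $\tau^0$ remains, and each of its derivatives is $O(\|E\|_\infty)$. If $k=1$, nothing remains, because leaves have no equation. On trees with more than $k$ leaves, the residual is $O(\|E\|_\infty)$.

\emph{Step 2. The response to a probe.}
Let $k\ge2$ and fix a probe $(c,G)$. The operator
\[
P_{j,\nu}=\Lambda^{-2}e^{j\phi}e_{-\nu}\,P\,e_\nu e^{-j\phi}
\]
has constant coefficients, and it equals $\pi(\nu)$ plus an operator whose coefficients are $O(\Lambda^{-1})$. Let $\Xi$ be the product of the operators $(P_{j,\nu}/\pi(\nu))^L$ over $1\le j\le k$ and over the finitely many nonzero frequencies that can occur below. Put
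\[
\zeta'_{\bullet_c}=e^{-\phi}e_{-\nu_G}\,\Xi(e^{k\phi}v),
\]
and let the other leaf components of $\zeta'$ be zero.

We define $\zeta'_\tau$ recursively for $k(\tau)\le k$. The source $\hat\gamma_\tau M'_\tau(\hat Y)\zeta'$ is a sum of terms $e^{-k(\tau)\phi}e_\nu\mathsf D(e^{k\phi}v)$, where $\mathsf D$ is a differential operator with constant coefficients. For a term with $\nu\ne0$, include in $\zeta'_\tau$ the same term with $\mathsf D$ replaced by $\Lambda^{-2}\mathsf D/P_{k(\tau),\nu}$. The division is exact by the choice of $\Xi$, since at most $L$ divisions are made in succession. For $k(\tau)>k$, put $\zeta'_\tau=0$.

If $k(\tau)<k$, the frequency zero does not occur, because fewer than $k-1$ unmarked leaves cannot cancel $\nu_G$. If $k(\tau)=k$ and the root is unary, it does not occur either, because $\zeta'$ contains only nonzero frequencies. In both cases $(\hat{\mathcal L}\zeta')_\tau=0$. If $\tau$ is a core with $k$ leaves, exactly the resonant decorations remain. Each of them involves $l(\tau)-1$ divisions, all at nonzero frequencies. Hence, for some fixed integer $R$,
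\[
(\hat{\mathcal L}\zeta')_\tau=-\Lambda^{2-2l(\tau)}\big(\mathcal A_\tau(c,G)\,v+O(\Lambda^{-1}\|v\|_{C^R})\big).
\]
If $k(\tau)>k$, then $(\hat{\mathcal L}\zeta')_\tau=O(\|v\|_{C^R})$.

\emph{Step 3. Conclusion.}
By Lemma~\ref{full}, there are bounded numbers $x_{c,G}$ such that $\sum x_{c,G}\mathcal A_\tau(c,G)$ equals $-1$ for $\tau=\tau^0$ and $0$ for the other cores with $k$ leaves. Add $\Lambda^{2l(\tau^0)-2}\sum x_{c,G}\,\zeta'_{c,G}$ to $\zeta$. The final residual is
\[
O(\Lambda^{2l(\tau^0)-2l(\tau)-1}\|E\|_\infty)\ \text{ on cores $\tau$ with $k$ leaves},\qquad O(\Lambda^{2l(\tau^0)}\|E\|_\infty)\ \text{ if }k(\tau)>k,
\]
and it is zero on all other trees. In both cases, multiplication by $\varpi_\tau$ gives $O(\Lambda^{-1}\varpi_{\tau^0}\|E\|_\infty)$. This is the second estimate. The first estimate, the support property and causality follow from the construction, which uses only differential operators and convolutions with kernels supported in $t\ge0$.
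\end{proof}

\subsection{A right inverse in weighted spaces}

We return to the original variables. Let $\mathcal X$ be the space of continuous $\zeta=(\zeta_\tau)_{\tau\in\T}$ on $U$, and $\mathcal E$ the space of measurable $E=(E_\tau)_{\tau\in\T^\circ}$ on $U$, for which the norms
\[
\|\zeta\|_{\mathcal X}=\max_\tau\Big\|\frac{|\zeta_\tau|+\mu^{-2}|P\zeta_\tau|}{w_\tau}\Big\|_\infty,\qquad\|E\|_{\mathcal E}=\max_\tau\varpi_\tau\Big\|\frac{E_\tau}{\mu^2w_\tau}\Big\|_\infty
\]
are finite. Both are Banach spaces. If $\zeta\in\mathcal X$, its extension by zero is continuous on $\R^{d+1}$, and the extension commutes with $P$. To see this, multiply a test function by $\chi(\mu/R)$ and let $R\to+\infty$. The commutator terms are bounded by a power of $\mu$ times $e^{-\Phi}\chi_{\{\mu\ge R/2\}}$, so they tend to zero.

\begin{Lemma}\label{inverse}
There is $\Lambda$ such that, for all small $T$, the operator $\mathcal L:\mathcal X\to\mathcal E$ has a causal linear right inverse $\mathcal R$ whose norm is bounded independently of $T$.
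\end{Lemma}
\begin{proof}
For each $j_0$, cut the set $\{-\frac12\le\log_b\mu-j_0<\frac12\}$ by a grid of mesh $b^{-j_0}/\sqrt d$ in $x$ and $b^{-2j_0}$ in $t$. Choose a base point $X_0$ in each nonempty piece. In the rescaled variables, the piece lies in $Q_1$. The corresponding boxes $Q_2$ have bounded overlap, and $\mu$ and $w_\tau$ vary by bounded factors on each of them. These bounds do not depend on $\Lambda$ or on small $T$.

Apply Lemma~\ref{local} to the restriction of $E$ to each piece, undo the rescaling, and sum. We obtain a causal operator $\mathcal M:\mathcal E\to\mathcal X$ with $\|\mathcal M\|\le C_\Lambda$. Since the coefficients of $\mathcal L$ and $\hat{\mathcal L}$ differ by $O_\Lambda(T^{1/2})$ on each box,
\[
\|\mathrm{Id}-\mathcal L\mathcal M\|\le C\Lambda^{-1}+C_\Lambda T^{1/2}.
\]
Choose first $\Lambda$ and then $T$ so that this is at most $\frac12$. Then take $\mathcal R=\mathcal M\sum_{i\ge0}(\mathrm{Id}-\mathcal L\mathcal M)^i$.
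\end{proof}

\subsection{Proof of Proposition~\ref{main}}

Fix $\Lambda$ as in Lemma~\ref{inverse}. Let $\|Y-Y^0\|_{\mathcal X}\le1$ and $Z=\sum_{\tau\in\T}Y_\tau v_\tau$. Then $|Y_\tau|\le Cw_\tau$ and $|Z|\le Ce^{-\Phi}$, so $|Z|\le1$ for small $T$. Also $|M_\tau(Y)|\le C\mu^2w_\tau$ for every tree whose children lie in $\T$. By multilinearity, $-\mathsf G_j(Z)$ is the sum of $M_\tau(Y)v_\tau$ over all trees with $j$ children, all in $\T$. Therefore
\begin{equation}\label{lift}
-g(x,t,Z)-h=\sum_{\tau\in\T^\circ}\gamma_\tau M_\tau(Y)v_\tau+\sum_{\tau\in\T}\mathcal N_\tau(x,t,Y)v_\tau ,
\end{equation}
where $\mathcal N$ is defined by distributing the remaining terms as follows.
\begin{itemize}
\item The terms $g_jM_\tau(Y)v_\tau$ with $\tau\in\T^\circ$ and $j\ge2$, and the terms $-g_1Y_\tau v_\tau$, are assigned to $\tau$. Their coefficients are at most $C(\delta+\mu^{-2})\mu^2w_\tau$.
\item If $\tau\notin\T$ and $k(\tau)\le N$, then $l(\tau)>L$. We expand $v_\tau$ in the vectors $v_{\tau'}$ with $\tau'\in\T$ and $k(\tau')=k(\tau)$. Here $w_\tau\le\mu^{-2}w_{\tau'}$.
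\item The terms with $k(\tau)>N$ and the term $-g_*(x,t,Z)$ are $O(\mu^2e^{-(N+1)\Phi})$. We expand them in the vectors $v_{\tau'}$, $\tau'\in\T$, using \eqref{rank}. Here $e^{-(N+1)\Phi}\le e^{-\Phi}\mu^{2L}w_{\tau'}$.
\item The term $-h$ is expanded in the same way.
\end{itemize}
All expansions use fixed linear maps. Since $\mathcal H$ is a compact subset of $U$, we obtain
\[
|\mathcal N_\tau|+\sum_{\tau'\in\T}w_{\tau'}\Big|\frac{\partial\mathcal N_\tau}{\partial Y_{\tau'}}\Big|\le\big(C\delta+o(1)+C(T)\varepsilon\big)\mu^2w_\tau ,
\]
where $o(1)\to0$ as $T\to0$, uniformly over admissible $g$.

We look for $Y=Y^0+\mathcal RE$ such that $PY_\tau=\gamma_\tau M_\tau(Y)+\mathcal N_\tau(Y)$ for $\tau\in\T^\circ$. With $\zeta=\mathcal RE$, this is the fixed point problem
\[
E_\tau=\big(\gamma_\tau M_\tau(Y^0)-PY^0_\tau\big)+\gamma_\tau\big(M_\tau(Y^0+\zeta)-M_\tau(Y^0)-M_\tau'(Y^0)\zeta\big)+\mathcal N_\tau(Y^0+\zeta).
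\]
By \eqref{err}, the first term is $O(T^{1/2})$ in $\mathcal E$. On a ball of small radius $\eta$ in $\mathcal E$, the second term is $O(\eta^2)$ and has Lipschitz constant $O(\eta)$. Choose $\eta$, then $\delta$ and $T_0$, and finally $\varepsilon=\varepsilon(T)$. The right side is then a contraction of that ball, with constant at most $\frac12$.

For the fixed point, put $u_c=PY_{\bullet_c}-\mathcal N_{\bullet_c}(Y)$, and extend $Z$ and $u$ by zero. Identity \eqref{lift} gives $PZ+g(x,t,Z)=\mathsf Bu-h$. Moreover, $|u|\le C\mu^2e^{-\Phi}\le1$ for small $T_0$. This proves $(ii)$.

The Picard iterates starting from zero are causal in the data, and $h=0$ for $t<t_1$. The contraction depends continuously on the data listed in $(iii)$. This proves $(iii)$. \hfill$\Box$

\section{Proof of main results}

\subsection{An open set of synchronizable states}

Assume \eqref{row} and $(E)$, and let $f$ be non-affine. By Lemma~\ref{span}, there is $N\ge2$ such that $\R^{n-1}$ is spanned by expressions in $\widetilde A$ and $\circ$ that involve at most $N$ factors taken from the columns of $DB$. Take an open interval on which $f''$ does not vanish. After shrinking it finitely many times, each $f^{(j)}$ with $2\le j\le N$ is either nowhere zero or identically zero on it. Fix a point $s_0$ of this interval, and a function $s^*\in C_c^\infty(\Omega)$ equal to $s_0$ on $\mathbb B_r$.

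We apply Proposition~\ref{main} with $q=n-1$, $\mathsf B=DB$, $\mathsf G_1=\widetilde A$ and
\[
\mathsf G_j(z^1,\dots,z^j)=\frac{f^{(j)}(s_0)}{j!}\,z^1\circ\dots\circ z^j\qquad(2\le j\le N).
\]
Condition \eqref{rank} holds because $f''(s_0)\ne0$. For $s$ near $s_0$, we can write $f^{(j)}(s)=(1+g_j(s))f^{(j)}(s_0)$, with $g_j$ continuous and $g_j(s_0)=0$. Take $C_*$ large. Taylor's formula then shows that $\widetilde Az+\mathsf g(s(x,t),z)$ is $(\delta,C_*)$-admissible for $t\ge t_1$, provided that $s$ is uniformly close enough to $s_0$ on $\mathbb B_r$. The data in Proposition~\ref{main}$(iii)$ depend continuously on $s$.

Fix any admissible $g^-$ for $t<t_1$. By Proposition~\ref{main}$(iii)$, it determines $Z$ for $t\le t_1$. Put
\[
Z_1=Z(t_1),\qquad y^*=s^*\e+Z_1^\sharp .
\]

\begin{Proposition}\label{open}
For all small $T$, and for every choice of $g^-$, the state $y^*$ is an interior point of $\mathcal S_{T-t_1}$.
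\end{Proposition}
\begin{proof}
We start at time $t_1$ from $s=s_1$ and $z=Z_1+w_1$, where $s_1$ and $w_1$ are continuous and vanish on $\partial\Omega$. We assume $\|s_1-s^*\|_\infty\le T$ and $\|w_1\|_\infty\le\varepsilon_1$, where $\varepsilon_1\le1$ will be chosen last. Let $C_1$ bound the right side of \eqref{eqs} for $|s|\le\|s^*\|_\infty+1$, $|z|\le3$ and $|u|\le1$.

Let $\mathcal K$ be the set of triples $(s,w,h)$ with the following properties. The functions $s$ and $w$ are continuous on $\overline\Omega\times[t_1,T]$ and vanish on $\partial\Omega$. The function $h$ vanishes outside $\mathcal H$. Finally,
\[
s(t_1)=s_1,\quad|Ps|\le C_1,\qquad w(t_1)=w_1,\quad|Pw|\le1,\qquad\|h\|_{C^{1/4}(\mathcal H)}\le\varepsilon .
\]
This set is nonempty, convex, and compact in the supremum norm. By the maximum principle, its elements satisfy $|w|\le2$ and $|s-s^*|\le(1+C_1+\|\Delta s^*\|_\infty)T$.

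Let $(s,w,h)\in\mathcal K$. Put $g=g^-$ for $t<t_1$, and $g=\widetilde Az+\mathsf g(s,z)$ for $t\ge t_1$. For small $T$, this $g$ is admissible. Let $(Z,u)$ be given by Proposition~\ref{main} for $(g,h)$. Then $Z(t_1)=Z_1$. Define
\[
Q=\widetilde A+\int_0^1\partial_z\mathsf g(s,Z+\theta w)\,d\theta ,
\]
which is bounded uniformly over $\mathcal K$. Associate with $(s,w,h)$ the set of all $(s',w',h')\in\mathcal K$ such that $Ps'$ equals the right side of \eqref{eqs} evaluated at $(s,Z+w,u)$, and
\[
Pw'+Qw'=h',\qquad w'(T)=0 .
\]
This set is convex. By Lemma~\ref{holder}, it is nonempty if $\varepsilon_1$ is small enough. The correspondence has a closed graph, by Proposition~\ref{main}$(iii)$. The Kakutani--Fan--Glicksberg theorem \cite{Gli} gives a fixed point.

At the fixed point, add the equations
\[
PZ+\widetilde AZ+\mathsf g(s,Z)=DBu-h,\qquad Pw+\widetilde Aw+\mathsf g(s,Z+w)-\mathsf g(s,Z)=h .
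\]
They show that $s$ and $z=Z+w$ solve \eqref{eqs}--\eqref{eqz} on $[t_1,T]$. The control $u$ is bounded and supported in $\omega$, and $z(T)=0$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{T2}.}
Assume $(E)$. Take $\kappa_0=1$ and $g^-=\sum_{j=1}^N\gamma_j\mathsf G_j$. Proposition~\ref{open} gives $(ii)$, which implies $(iii)$.

If $(E)$ fails, let $V\ne\R^n$ be the space associated with a nontrivial equitable partition. It contains $\e$ and $\Ran B$, and it is invariant under $y\mapsto Ay+f(y)$. By Lemma~\ref{nec}, every synchronizable state has values in $V$. So $(iii)$ fails. \hfill$\Box$

\medskip
\noindent\textit{Proof of Theorem~\ref{T3}.}
Necessity follows from Lemma~\ref{nec}. For sufficiency, take $q=n$, $\mathsf B=B$ and $\mathsf G_j=F^{(j)}(0)/j!$. Let $V$ be the span of all $v_\tau$, with no bound on the number of children. It contains $\Ran B$ and is invariant under every $\mathsf G_j$. By analyticity $F(V)\subset V$, so $V=\R^n$. Hence \eqref{rank} holds for some $N$.

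The map $F$ is admissible for $t\ge t_1$, with all $g_j=0$. Take $\kappa_0=1$ and $g^-=\sum_{j\le N}\gamma_j\mathsf G_j$. Repeat the proof of Proposition~\ref{open} without the unknown $s$, and with $Q=\int_0^1F'(Z+\theta w)\,d\theta$. It shows that a neighbourhood of $Z_1$ can be steered to zero in any sufficiently small time. After that we use the zero control. \hfill$\Box$

\subsection{Averaging of the nonlinearity}

From now on, the assumptions of Theorem~\ref{T1} are in force. For $y_0\in L^2(\Omega)^n$, let $\mathcal C_T(y_0)$ be the closure in $C_0(\Omega)^n$ of the set of those elements of $C_0(\Omega)^n$ that \eqref{sys} can reach from $y_0$ at time $T$. A \emph{relaxed solution} is a solution of
\begin{equation}\label{relax}
P\bar y+A\bar y+\sum_ip_i(x,t)f(\bar y+\sigma_i\e)=\bar v,\qquad\bar y(0)=y_0 .
\end{equation}
Here the sum is finite, the $\sigma_i$ are real numbers, the $p_i\geq0$ are measurable with $\sum_ip_i=1$, and $\bar v$ is bounded with values in $K$. The functions $p_i$ and $\bar v$ are not required to be localized in $\omega$.

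\begin{Lemma}\label{dither}
For every relaxed solution, $\bar y(T)+C_0(\Omega;K)\subset\mathcal C_T(y_0)$. Moreover,
\begin{equation}\label{linear}
e^{T(\Delta-A)}y_0+C_0(\Omega;K)\subset\mathcal C_T(y_0).
\end{equation}
\end{Lemma}
\begin{proof}
\emph{Step 1. The linear system.}
Consider $Pv+Av=\chi_\omega Bu$ with $v(0)=0$. Its solutions have values in $K$, and the Kalman condition holds on $K$. By $(Q_1)$ and the density of the range of the semigroup, this system is approximately controllable in $L^2(\Omega;K)$ in every time.

Let $v^\circ$ be any bounded measurable function on $\Omega\times(0,T)$ with values in $K$, and let $v_T\in C_0(\Omega;K)$. We claim that some solution $v$ is arbitrarily close to $v^\circ$ in measure, while $v(T)$ is arbitrarily close to $v_T$ in $C_0$.

Approximate $v^\circ$ in $L^2$ by a step function of time. Refine its intervals so that the free evolution of each value changes little on the corresponding interval. On a very short initial part of each interval, steer $v$ close to that value, and use no control on the rest. Finally, for a small $\tau>0$, use $[T-2\tau,T-\tau]$ to steer $v$ very close to $v_T$ in $L^2$, and use no control afterwards. The semigroup is strongly continuous on $C_0$ and maps $L^2$ into $C_0$, so the claim follows.

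\emph{Step 2. Relaxed solutions.}
Let $Pv^0+Av^0=\bar v$ with $v^0(0)=0$, and put $\bar w=\bar y-v^0$. Choose measurable partitions $(E_i^\ell)_i$ of $\Omega\times(0,T)$ such that $\chi_{E_i^\ell}\to p_i$ weakly-$*$ as $\ell\to\infty$. Let $v_1\in C_0(\Omega;K)$. Since $\e\in K$, Step 1 gives controls $u^\ell$ whose linear solutions satisfy
\[
v^\ell-v^0-\sum_i\chi_{E_i^\ell}\sigma_i\e\to0\ \text{ in measure},\qquad v^\ell(T)\to v^0(T)+v_1\ \text{ in }C_0 .
\]
Let $y^\ell$ solve \eqref{sys} with the control $u^\ell$. Then $w^\ell=y^\ell-v^\ell$ solves
\[
Pw^\ell+Aw^\ell=-f(w^\ell+v^\ell),\qquad w^\ell(0)=y_0 .
\]
Since $f$ is bounded, the sequence $w^\ell-\bar w$ is precompact in $C(\overline\Omega\times[0,T])^n$. Since $f$ is also Lipschitz, any limit $w$ of $w^\ell$ solves
\[
Pw+Aw=-\sum_ip_if(w+v^0+\sigma_i\e),\qquad w(0)=y_0 .
\]
By uniqueness, $w=\bar w$. Hence $y^\ell(T)\to\bar y(T)+v_1$ uniformly.

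\emph{Step 3. Removing the nonlinearity.}
The average of $f(\cdot+\sigma)$ over $|\sigma|\le R$ has Lipschitz constant at most $\|f\|_\infty/R$, and it is a uniform limit of Riemann sums. So there are finite convex combinations $f_\ell$ of translates of $f$ that converge locally uniformly to a constant $c$. Let $\bar y^\ell$ be the relaxed solution with nonlinearity $f_\ell$ and $\bar v=c\e$. The differences $\bar y^\ell-e^{t(\Delta-A)}y_0$ are uniformly bounded. Hence $c\e-f_\ell(\bar y^\ell)\to0$ pointwise and boundedly, and $\bar y^\ell(T)\to e^{T(\Delta-A)}y_0$ uniformly. Since $\mathcal C_T(y_0)$ is closed, \eqref{linear} follows.
\end{proof}

\begin{Lemma}\label{jets}
Let $\mathcal J(s)=(f^{(j)}(s))_{2\le j\le N}$, and let $W$ be the span of $\mathcal J(\R)$. Then the convex hull of $\mathcal J(\R)$ contains a neighbourhood of $0$ in $W$. Moreover, $W$ is invariant under the change of sign of the coordinates with even $j$.
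\end{Lemma}
\begin{proof}
Suppose that $\sum_{j=2}^Nc_jf^{(j)}\ge0$ on $\R$. For every mollifier $\vartheta\ge0$, the function $\sum c_j(f*\vartheta)^{(j-2)}$ is convex and bounded, hence constant. So $\sum c_jf^{(j)}=0$. Thus no nonzero linear form on $W$ is nonnegative on $\mathcal J(\R)$. The first assertion follows by separation.

The annihilator of $W$ consists of the polynomials $p(X)=\sum_{j=2}^Nc_jX^j$ with $p(d/ds)f=0$. Suppose that it contains some $p\ne0$. Then the bounded function $f$ is a finite sum of imaginary exponentials. Since $f$ is real, its set of frequencies is symmetric. Hence $p(-d/ds)f=0$ as well. This gives the second assertion.
\end{proof}

\subsection{End of the proof of Theorem~\ref{T1}}

If $(E)$ fails, the conclusion in $(i)$ follows from Lemma~\ref{nec}, as in the proof of Theorem~\ref{T2}. Assume $(E)$. A bounded nonconstant function is not affine, so we may use the notation of Subsection 5.1.

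\medskip
\emph{Step 1. For each small $T$, there is $\eta_T>0$ such that every $y_0$ with $\|y_0-s^*\e\|_{L^2}<\eta_T$ is synchronizable at time $T$.}

By Lemma~\ref{jets}, there are finitely many numbers $\sigma_i$, with $\sigma_1=0$, such that the convex hull $\mathcal P$ of the vectors $\mathcal J(s_0+\sigma_i)$ contains a neighbourhood of $0$ in $W$. The even part $\mathcal J^{\rm ev}$ and the odd part $\mathcal J^{\rm od}$ of $\mathcal J(s_0)$ both lie in $W$. Choose $\kappa_0\in(0,1]$ so small that
\[
\kappa_0(\rho\mathcal J^{\rm ev}+\mathcal J^{\rm od})\in\mathcal P\qquad\text{whenever }|\rho|\le\rho_* .
\]
The segment from $0$ to $\mathcal J(s_0)$ also lies in $\mathcal P$. By Proposition~\ref{main}$(i)$, there are therefore measurable weights $p_i\geq0$ on $U$, with $\sum p_i=1$, such that
\[
\sum_ip_i\,f^{(j)}(s_0+\sigma_i)=\gamma_jf^{(j)}(s_0),\qquad2\le j\le N .
\]
Outside $U$, put $p_1=1$ and let the other weights vanish. Define
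\[
g^-(x,t,z)=\widetilde Az+\sum_ip_i(x,t)\,\mathsf g(s_0+\sigma_i,z).
\]
This function is admissible with $g_j=0$ for $j\ge2$, for a constant $C_*$ that does not depend on $T$. Let $(Z,u)$ be the corresponding pair on $[0,t_1]$, and put $\bar y=s^*\e+Z^\sharp$. Since $s^*=s_0$ on $U$ and $Z=0$ outside $U$,
\[
D\Big(P\bar y+A\bar y+\sum_ip_if(\bar y+\sigma_i\e)\Big)=DBu .
\]
The expression in parentheses is bounded and has values in $\Ran B+\R\e\subset K$. So $\bar y$ is a relaxed solution with $\bar y(0)=s^*\e$ and $\bar y(t_1)=y^*$.

By Proposition~\ref{open}, $y^*$ is an interior point of $\mathcal S_{T-t_1}$. For fixed $p_i$ and $\bar v$, the map $y_0\mapsto\bar y(t_1)$ defined by \eqref{relax} is continuous from $L^2$ to $C_0$. Thus, if $y_0$ is close to $s^*\e$ in $L^2$, Lemma~\ref{dither} shows that $\mathcal C_{t_1}(y_0)$ meets the interior of $\mathcal S_{T-t_1}$. The true system can then reach $\mathcal S_{T-t_1}$ at time $t_1$. This proves Step 1.

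\medskip
\emph{Step 2. Upper bounds for the time.}

Since $AK\subset K$, we have $\Pi A=\bar A\Pi$. By \eqref{linear},
\[
s^*\e+e^{T'(\Delta-\bar A)}\Pi y_0\in\mathcal C_{T'}(y_0)\qquad\text{for every }T'>0 .
\]
By Step 1, the state $y_0$ is synchronizable at time $T'+T$ whenever $T$ is small and
\begin{equation}\label{suff}
\|e^{T'(\Delta-\bar A)}\Pi y_0\|_{L^2}<\eta_T .
\end{equation}
This gives the existence of $\delta_T$ in $(ii)$. It also gives $T_\infty(y_0)=0$ when $\Pi y_0=0$, which covers all states if $K=\R^n$.

Let $K\neq\R^n$. For each $\epsilon>0$,
\[
\|e^{t(\Delta-\bar A)}\|_{L^2\to L^2}\le C_\epsilon e^{-(\lambda_1+a_*-\epsilon)t}.
\]
By $(H)$, condition \eqref{suff} holds for all large $T'$. This completes the proof of $(i)$. With $T$ fixed, it also shows that the upper limit in \eqref{log} is at most $1/(\lambda_1+a_*)$.

\medskip
\emph{Step 3. Lower bounds for the time.}

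The projection $\Pi y$ solves $P\Pi y+\bar A\Pi y=-\Pi f(y)$, whose right side is bounded independently of the control. If $y(T)\in S$, then $\Pi y(T)=0$, because $\e\in K$. Duhamel's formula and $(H)$ give
\begin{equation}\label{lower}
\|e^{T(\Delta-\bar A)}\Pi y_0\|_{L^2}\le C\min(T,1).
\end{equation}
Hence $T_\infty(y_0)=0$ implies $\Pi y_0=0$.

Let $\Psi$ be the normalized first Dirichlet eigenfunction. Choose a unit vector $v\in K^\perp$ in the real span of the real and imaginary parts of an eigenvector of $\bar A$ whose eigenvalue has real part $a_*$. Then $|e^{-t\bar A}v|\ge ce^{-a_*t}$. For $y_0=R\Psi v$, inequality \eqref{lower} gives $cRe^{-(\lambda_1+a_*)T}\le C$. This proves \eqref{log} and completes $(ii)$.

\medskip
\emph{Step 4. Optimal controls.}

Let $M>M(y_0)$, so that $T^*=T(M,y_0)$ is finite. Take times $T_\ell\to T^*$ and controls $u^\ell$ such that $\|u^\ell\|_{L^2}\le M$, $u^\ell=0$ for $t>T_\ell$, and $y^\ell(T_\ell)\in S$. Along a subsequence, $u^\ell$ converges weakly to some $u^*$. By parabolic compactness and the Lipschitz continuity of $f$, the states converge in $C([0,T^*+1];L^2(\Omega)^n)$ to the solution $y$ associated with $u^*$. Then $\|u^*\|_{L^2}\le M$, $u^*=0$ for $t>T^*$, and $y(T^*)\in S$. So $u^*$ is optimal. This proves $(iii)$. \hfill$\Box$

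\end{document}
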